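# The Least Overshoot of Strict-Feedback Systems Under Unknown Control Direction: Sharp Asymptotics in Input Amplitude and Feedback Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much overshoot an unknown control direction makes unavoidable. We consider strict-feedback systems of order $n\ge2$ that start on the reference, with a drift pushing the output above it. The control coefficient has unknown sign, bounded gradient, and magnitude between known positive bounds. For memoryless controllers with amplitude at most $M$ and Lipschitz gain at most $L$, the least worst-case overshoot is asymptotic to a constant times $L^{-n}M^{1-n}$ as $M\to\infty$ and $L^n/M^{n-1}\to\infty$. We identify this constant and approach it by extremum seeking with a square wave of slowly varying frequency. When only the sign is unknown, the constant is explicit in terms of a Favard constant. In that case, every asymptotically optimal memoryless controller must initially approximate a square wave of one specific frequency, and controller memory reduces the overshoot by an asymptotic factor of exactly $2^n$.

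## I. Introduction

Nonovershooting control keeps the output of a plant on one side of a reference, which often represents a safety limit. For strict-feedback systems with a known control direction, Krstić and Bement [1] achieved this by backstepping. An unknown direction can be handled by Nussbaum gains [2], or by extremum seeking (ES) and Lie bracket averaging [3], [4]. Lu, Lyu, Mo, Hong and Yu [5] combined the coordinates of [1] with an ES law and obtained an overshoot bound that decreases as the design gains and the dither frequency increase. Such tuning enlarges both the input and its sensitivity to the measured state.

Related results give sufficient conditions for particular controllers. Quantitative ES estimates for linear time-varying plants were derived in [6], and dither-based practical tracking for unknown plants of relative degree one in [7]. Funnel control [8] enforces prescribed error bounds without knowledge of the direction, but its gain is not limited in advance. Square-wave dithers were analyzed in [9], and were shown in [10] to give the fastest convergence within a fixed ES scheme for a static map. Dithers of varying frequency were used for prescribed-time ES in [11]. Minimax adaptive control has been studied in discrete time, for quadratic costs under sign uncertainty [12] and for the peak of a scalar plant [13].

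In this work, we ask the converse of the question in [5]. *Given an input amplitude $M$ and a feedback gain $L$, what is the least overshoot that any controller can guarantee, and must an optimal controller dither?* We know of no earlier lower bound for this problem.

The difficulty is as follows. A controller of finite gain can treat the two directions differently only if the two corresponding state trajectories are far enough apart. It must create this separation in the $(n-1)$th derivative of the output while keeping the output itself small. This trade-off is governed by the inequalities of Kolmogorov [14] and Ligun [15]. The former is also known to limit the accuracy of differentiators [16].

Our contributions are listed below. The first three concern a start on the reference with outward drift, in the limit $M\to\infty$, $L^n/M^{n-1}\to\infty$.

- We determine the least overshoot of memoryless controllers, including its leading constant, and approach it with an ES law. The constant stays bounded as the upper bound on the control coefficient grows.
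- Memory does not improve the order $L^{-n}M^{1-n}$. If only the sign is unknown, it improves the constant by exactly $2^n$.
- If only the sign is unknown, every asymptotically optimal memoryless controller must dither. We identify the waveform and the frequency.
- For arbitrary initial conditions and a persistent drift, we prove an asymptotic lower bound of the same order on the ultimate tracking error of memoryless controllers that keep the state uniformly bounded.

**Notation.** $|\cdot|$ is the Euclidean norm. We write $(If)(\theta)=\int_0^\theta f$, and $I^n$ is the $n$-fold iterate of $I$. A bound on $f^{(n)}$ means that $f^{(n-1)}$ is locally absolutely continuous and that the bound holds almost everywhere.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Let $n\ge2$. The plant is
$$\dot x_i=x_{i+1}+\psi_i(x_1,\dots,x_i)\quad(i<n),\qquad \dot x_n=g(x)u+\psi_n(x),\tag{1}$$
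with output $x_1$, known smooth $\psi_i$, and unknown $g$. Given a reference $y_r$ and constants $c_i>0$, we use the coordinates of [1], [5], namely $h_1=x_1-y_r$ and $h_{i+1}=\dot h_i+c_ih_i$. Then
$$\dot h_i=-c_ih_i+h_{i+1}\quad(i<n),\qquad \dot h_n=\Psi(t,h)+G(t,h)u,\tag{2}$$
where $G$ is $g$ in the new coordinates and $\Psi$ does not depend on $g$.

**Assumption 1.** The reference $y_r$ is smooth and is bounded together with its first $n+1$ derivatives.

**Assumption 2.** For known $\gamma>0$, $\Gamma\ge1$ and $B\ge0$, the coefficient $g$ belongs to the set $\mathcal G$ of $C^1$ functions with $\gamma\le|g|\le\Gamma\gamma$ and $|\nabla g|\le B$.

**Assumption 3.** $h(0)=0$ and $a:=\Psi(0,0)>0$.

The change of coordinates is triangular with unit diagonal. Hence $\Psi$, $G$ and their first derivatives are bounded for bounded $h$, uniformly in $t$ and $g\in\mathcal G$. When $\Gamma=1$, we have $g=\pm\gamma$, so only the sign is unknown.

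**Definition 1.** The class $\mathcal C(L,M)$ consists of all maps $F$ from continuous paths $h$ to measurable inputs $u=F[h]$ such that
$$|F[h](t)|\le M,\qquad |F[h](t)-F[\tilde h](t)|\le L\max_{t'\le t}|h(t')-\tilde h(t')|.\tag{3}$$
The class $\mathcal S(L,M)$ consists of its memoryless members $u=F(t,h(t))$.

**Problem.** Determine, for large $L$ and $M$, the least overshoots
$$D_{\mathcal S}=\inf_{F\in\mathcal S(L,M)}\sup_{g\in\mathcal G}\sup_t h_1(t),\qquad D_{\mathcal C}=\inf_{F\in\mathcal C(L,M)}\sup_{g\in\mathcal G}\sup_t h_1(t),\tag{4}$$
where $t$ ranges over the interval of existence of the closed-loop solution.

**Remark 1.** The gain $L$ bounds the effect of measurement errors on the input. With a known direction, (3) forces no overshoot. Indeed, fix $u_0>\sup_t|\Psi(t,0)|/\gamma$. For large $L$ and $M$, the law $u=-\operatorname{sgn}(g)\operatorname{sat}_M(Lh_n+u_0)$ keeps $h_n$ in $[-2u_0/L,0]$, and therefore keeps $h_1\le0$. Thus (4) measures the cost of not knowing the direction. ∎

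### B. Euler Splines and a Limit Problem

Let $E$ be the Euler spline of period $8$ and zero mean with
$$E^{(n)}(s)=\operatorname{sgn}\cos(\pi s/4).$$
Then $E^{(n-1)}$ is a triangle wave with the sign of $\sin(\pi s/4)$, peak value $2$ and mean absolute value $1$. Also $\max|E^{(n-2)}|=2$, and
$$A:=\max|E|=\Big(\frac4\pi\Big)^nK_n,\qquad K_n=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(n+1)}}{(2j+1)^{n+1}}.\tag{5}$$
Here $K_n$ is the Favard constant. For $n=2,3,4$, we have $A=2,\ 8/3,\ 10/3$.

Kolmogorov's theorem [14] states that if $|f|\le A\rho^n$ and $|f^{(n)}|\le1$ on $\mathbb R$, then $|f^{(j)}|\le\rho^{n-j}\max|E^{(j)}|$ for $0\le j<n$. We also use the elementary estimate
$$|f^{(j)}(s)|\le(2/\ell)^j\sup|f|+j\ell\sup|f^{(j+1)}|,\tag{6}$$
with suprema over any interval of length $j\ell$ containing $s$. It follows from the mean value theorem for $j$th differences.

The next lemma localizes Kolmogorov's theorem. Its integral bound is a local form of a special case of Ligun's inequality [15].

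**Lemma 1.** For $0<\rho<\rho'$ there are $S,\eta>0$ with the following property. If $|f|\le A\rho^n$ and $|f^{(n)}|\le1+\eta$ on $[s_1-S,s_2+S]$, then on $[s_1,s_2]$
$$|f^{(n-1)}|\le2\rho',\qquad|f^{(n-2)}|\le2\rho'^2,\qquad\int_{s_1}^{s_2}|f^{(n-1)}|\le\rho'(s_2-s_1)+8\rho'^2.\tag{7}$$

**Proof.** Given in the Appendix.

A *profile* is a locally bounded measurable function $r:[0,\infty)\to[0,\infty)$. Define
$$J_r(\theta,\kappa)=\frac{\theta^n}{n!}-\kappa^2(I^nr)(\theta)+\kappa A\,r(\theta)^n,\tag{8}$$
$$\Lambda(\Gamma)=\inf_r\ \operatorname*{ess\,sup}_{\theta\ge0}\ \max_{1\le\kappa\le\Gamma}J_r(\theta,\kappa).\tag{9}$$
Below, $r$ will be proportional to the dither period and $\kappa$ will be $|g|/\gamma$. The three terms in (8) then represent the drift, the averaged control action and the output ripple.

**Lemma 2.** The following statements hold.

**i)** If $J_r(\theta,1)\le A$ almost everywhere, then $r=1$ almost everywhere.

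**ii)** $A\le\Lambda(\Gamma)\le\min\{\Gamma A,C_n\}$, where $C_n<\infty$ depends only on $n$.

**iii)** For every $\eta>0$ and $r_\infty\ge2^n$, there is a smooth positive profile $r$, equal to $r_\infty$ for large $\theta$, with $J_r\le\Lambda(\Gamma)+\eta$ on $[0,\infty)\times[1,\Gamma]$.

**Proof.** Given in the Appendix.

## III. Main Results

We begin with memoryless controllers and then allow memory. After that, we describe the inputs of optimal controllers and consider arbitrary initial conditions.

Define
$$\tau=\frac a{\gamma^2LM},\quad\delta=\frac a{\gamma L},\quad\epsilon=\frac a{\gamma M},\quad\mu=\epsilon^{1/n},\quad U=\delta\tau^{n-1}=\frac{a^n}{\gamma^{2n-1}L^nM^{n-1}}.\tag{10}$$
We use the fast time $s=t/\tau$, the slow time $\theta=\mu s$, and the variables
$$z_i=\frac{h_i}{\delta\tau^{n-i}},\qquad y=z_1=\frac{h_1}U,\qquad v=\frac uM.$$
Their derivatives are taken with respect to $s$ unless indicated otherwise. System (2) becomes
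$$z_i'=-c_i\tau z_i+z_{i+1}\quad(i<n),\qquad z_n'=\epsilon\Psi/a+Gv/\gamma.\tag{11}$$
Note that $\tau=\epsilon\delta/a$. The lower bounds require only $L,M\to\infty$. The upper bounds are proved in the limit
$$M\to\infty,\qquad L^n/M^{n-1}\to\infty,\tag{12}$$
in which $\delta=o(\mu^{n-1})$. All $O$ and $o$ terms are uniform in $g\in\mathcal G$. They may depend on the plant data, on $\Gamma$, on the profile and on fixed horizons.

To construct the controller, let $\bar b=\sup_t|\Psi(t,0)|/a$ and $r_\infty=\max\{2^n,\bar b+2\}$. Take a smooth positive profile $r$ that equals $r_\infty$ for large $\theta$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Set
$$\varphi(s)=\int_0^s\frac{d\xi}{r(\mu\xi)},\qquad\zeta(s)=\operatorname{sgn}\sin\frac{\pi\varphi(s)}4,$$
$$W(s)=(1-\mu^{1/4})\,\chi(\sqrt\mu\,s)\,r(\mu s)^nE(\varphi(s)).$$
The control law is
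$$u=M\,W^{(n)}(t/\tau)-\frac a\gamma\,\zeta(t/\tau)\,V(h_n/\delta),\tag{13}$$
where
$$V(\xi)=\min\{|\xi+R|-R,\ Z\},$$
$$N=2\max r+1,\quad R=\Gamma(2N+4),\quad P=R+N+4,\quad Z=\Gamma(P+N).$$
Differentiating $W$ gives, uniformly in $s$,
$$W^{(j)}=(1-\mu^{1/4})\,\chi\,r^{n-j}E^{(j)}(\varphi)+O(\sqrt\mu),\qquad0\le j\le n.\tag{14}$$
The function $V$ is bounded and $1$-Lipschitz, and $v=W^{(n)}-\epsilon\zeta V(z_n)$. Hence, for large $M$, the law (13) belongs to $\mathcal S(L,M)$ and $|W^{(n-1)}|\le N$.

**Remark 2.** The law (13) has the ES structure of [3], [5]: a dither plus a quadrature signal multiplied by a cost. Here both signals are essentially square waves with local period $8r\tau$, and the minimum of the cost lies below the reference. The cutoff $\chi$ starts the oscillation gradually, so that the $n$ integrations produce no polynomial transient. ∎

**Theorem 1.** Let Assumptions 1–3 hold.

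**i)** As $L,M\to\infty$, $\ \liminf D_{\mathcal S}/U\ge\Lambda(\Gamma)$.

**ii)** Fix $\eta>0$ and take $r$ from Lemma 2 iii). There are constants $C,T$ such that, when $M$ and $L^n/M^{n-1}$ are large enough, the solution of (2), (13) is global for every $g\in\mathcal G$ and satisfies
$$|h(t)|\le C/L,\qquad h_1(t)\le(\Lambda(\Gamma)+2\eta)U\qquad(t\ge0).$$
Moreover, $h_1(t)\le0$ for all $t\ge T\tau/\mu$.

**iii)** In the limit (12),
$$D_{\mathcal S}=\big(\Lambda(\Gamma)+o(1)\big)\frac{a^n}{\gamma^{2n-1}L^nM^{n-1}},\qquad\Lambda(1)=\Big(\frac4\pi\Big)^nK_n.\tag{15}$$

**Proof. i)** Suppose that, along a sequence $L,M\to\infty$, some memoryless controllers guarantee $y\le D$ for all $g\in\mathcal G$. We show that $D\ge\Lambda(\Gamma)$.

For $\kappa\in[1,\Gamma]$, use the subscripts $\pm$ for the closed loops with $g\equiv\pm\kappa\gamma$. Put $m=(y_++y_-)/2$ and $d=(y_+-y_-)/2$, both extended by zero to $s<0$. Then
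$$m+|d|\le D.\tag{16}$$
While $z$ is bounded, (11) gives $y^{(j)}=z_{j+1}+O(\tau)$ for $j<n$, and $y^{(n)}=z_n'+o(\epsilon)$. Since $L\delta/M=\epsilon$, the gain bound gives
$$\tfrac12|v_+-v_-|\le\epsilon|d^{(n-1)}|+o(\epsilon).$$
Fix $T>0$. For bounded $z_\pm$ and $s\le T/\mu$, we have $\Psi=a+o(1)$, and hence
$$|d^{(n)}|\le\kappa+o(1),\qquad|m^{(n)}-\epsilon|\le\epsilon\kappa|d^{(n-1)}|+o(\epsilon).\tag{17}$$

*Step 1: the scaled states are bounded on $[0,T/\mu]$.* Consider an initial subinterval on which $|z_\pm|\le Z_0$, and let $w^*$ be the maximum of $|d^{(n-1)}|$ there. In this step, $C$ denotes constants independent of $Z_0$, and $L,M$ are large depending on $Z_0$.

Integrating (17) gives $|m^{(j)}|\le C(1+w^*)$ for $j<n$. By (16), $|d|\le C(1+w^*)$. Apply (6) to $d$ on an interval ending at $s$, with $j=n-1$ and a sufficiently large fixed $\ell$. This gives
$$w^*\le\tfrac12(1+w^*)+(n-1)\ell(\Gamma+1).$$
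Thus $w^*\le C$, and (6) bounds the lower derivatives of $d$ in turn. Consequently $|z_\pm|\le C$. Choosing $Z_0>C$ shows that this bound holds on all of $[0,T/\mu]$.

*Step 2: passage to the limit.* Let $v_0$ be the scaled input for $g\equiv\gamma$, and let $w=Iv_0$. By Step 1 and (3), $v_\pm=v_0+O(\epsilon)$. Since $\epsilon/\mu\to0$,
$$d^{(n-1)}=\kappa w+o(1)\quad\text{on }[0,T/\mu].$$
Along a subsequence, $\theta\mapsto|w(\theta/\mu)|$ converges weak-$*$ on every bounded interval to a profile $r$, which does not depend on $\kappa$.

For fixed $\kappa$, the function $m(\theta/\mu)$ has zero initial data and a locally bounded $n$th derivative in $\theta$. Along a further subsequence it converges locally uniformly to some $\bar m$. By (16) and (17),
$$I^n(1-\kappa^2r)\le\bar m\le D.\tag{18}$$

*Step 3: the ripple.* Take $\theta_0>0$ and $\rho>0$ with $\kappa A\rho^n>D-\bar m(\theta_0)$. Far enough along the sequence, (16) gives $|d|/\kappa\le A\rho^n$ for $\mu s$ in a fixed neighborhood of $\theta_0$. Apply Lemma 1 to $d/\kappa$ and let $\rho'\downarrow\rho$. It follows that the mean of $r$ over every small interval around $\theta_0$ is at most $\rho$. Hence, at Lebesgue points of $r$,
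$$\kappa Ar^n\le D-\bar m.\tag{19}$$
By (18) and (19), $J_r(\theta,\kappa)\le D$ for almost every $\theta$. Using a countable dense set of $\kappa$ and continuity in $\kappa$, we obtain $\Lambda(\Gamma)\le D$.

**ii)** *Step 1: removal of the dither.* Let $\sigma=\operatorname{sgn}g$, $k(s)=|G(\tau s,0)|/\gamma$, $\kappa=k(0)$ and $b(s)=\Psi(\tau s,0)/a$. As in vibrational control [17], [7], we straighten the input vector field:
$$q=\frac1\delta\int_0^{h_n}\frac{\gamma\,d\xi}{|G(t,h_1,\dots,h_{n-1},\xi)|},\qquad p=q-\sigma W^{(n-1)}.$$
Then $p(0)=0$, the variables $q$ and $z_n$ have the same sign, and $|q|\le|z_n|\le\Gamma|q|$.

As long as $|p|\le P$, we have $|z_n|\le Z$, so (2) gives $|h|=O(\delta)$. The dependence of the integrand on $t,h_1,\dots,h_{n-1}$ contributes $O(\tau)=O(\epsilon\delta)$ to $q'$. Therefore
$$p'=\epsilon\big[b/k-\sigma\zeta V(z_n)+O(\delta)\big],\qquad z_n=k\big(p+\sigma W^{(n-1)}\big)+O(\delta).\tag{20}$$
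In particular, $p'=O(\epsilon)$. The choice of $R$ and $P$ gives
$$V(z_n)=\begin{cases}z_n,&-N-4\le p\le1,\\-z_n-2R,&-P\le p\le-P+4.\end{cases}\tag{21}$$

Let $Y=y-\sigma\kappa W$. For any fixed $S$ and $s\le S/\epsilon$, we have $t=O(\delta)$. Hence $k=\kappa+O(\delta)$, and $h_i=O(\delta^2)$ for $i<n$. The latter gives $y^{(n-1)}=z_n+O(\delta)$. By (20) and (12),
$$\frac{d^{n-1}Y}{d\theta^{n-1}}=\frac{\kappa p}{\mu^{n-1}}+o(1),\qquad0\le s\le S/\epsilon.\tag{22}$$

*Step 2: the initial transient.* Let $m_\kappa=I^n(1-\kappa^2r)$, a function of $\theta$. Since $1-\kappa^2r\le1-r$ and $r_\infty\ge2$, we can fix $T$ such that $r=r_\infty$ on $[T,\infty)$ and
$$\frac{d^jm_\kappa}{d\theta^j}(T)\le-\Gamma Ar_\infty^n-1\qquad(0\le j<n,\ 1\le\kappa\le\Gamma).\tag{23}$$
For $\theta\le T$, we have $p=o(1)$ and $b=1+o(1)$. By (14), (20) and (21),
$$\frac d{d\theta}\frac{\kappa p}{\mu^{n-1}}=1-\kappa^2\chi\,r\,|E^{(n-1)}(\varphi)|+o(1).$$
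Here $\chi=1$ for $\theta\ge\sqrt\mu$, each dither period has $\theta$-length $O(\mu)$, and $|E^{(n-1)}|$ has mean $1$. We integrate and use (22). On $[0,T]$, the function $Y$ and its first $n-1$ derivatives in $\theta$ then differ from those of $m_\kappa$ by $o(1)$. Since $|W|\le Ar^n$,
$$y\le m_\kappa+\kappa Ar^n+o(1)\le\Lambda(\Gamma)+\eta+o(1),\qquad0\le\theta\le T.\tag{24}$$

*Step 3: confinement for all time.* For $s\ge T/\mu$, the signals $W$ and $\zeta$ have period $\Pi=8r_\infty$. The mean of $\zeta$ is zero, and the mean of $\zeta W^{(n-1)}$ is $r_\infty+o(1)$. Over one period, $p$ and $k$ change by $o(1)$. Since $k\ge1$ and $r_\infty\ge\bar b+2$, (20) and (21) yield
$$p(s+\Pi)-p(s)\ \begin{cases}\le-\epsilon\Pi,&-N-3\le p(s)\le\frac12,\\ \ge\epsilon\Pi,&-P+1\le p(s)\le-P+3.\end{cases}$$
We have $p(T/\mu)=o(1)$ and $p'=O(\epsilon)$. Induction over the periods therefore gives
$$-P+1\le p(s)\le\max\{p(T/\mu)-\epsilon(s-T/\mu),\,-N-3\}+O(\epsilon).\tag{25}$$
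Thus $|p|$ never reaches $P$. The solution is global, and $|h|=O(\delta)=O(1/L)$.

*Step 4: no overshoot after the transient.* On $[T/\mu,S/\epsilon]$, (25) gives $p\le p(T/\mu)+O(\epsilon)$. By (22), (23) and Step 2, $d^{n-1}Y/d\theta^{n-1}$ is negative on this interval, and all lower derivatives are negative at its left end. Hence $Y$ decreases and stays below $-\Gamma Ar_\infty^n$. Therefore $y\le0$ on this interval.

Let $S_1=N+4$. By (25), $z_n\le q\le-1$ for $s\ge S_1/\epsilon$, while $z_n\le Z$ always. For $1\le j<n$, the variable $h_{n-j}$ is the convolution of $h_n$ with a positive kernel $t^{j-1}(1+O(t))/(j-1)!$. At $s=S/\epsilon$ with $S>S_1$, it is therefore at most a positive multiple of
$$Z\big[S^j-(S-S_1)^j\big]-(S-S_1)^j+o(1).$$
This is negative for a sufficiently large fixed $S$, so every $h_i$ is negative at that time. Afterwards $h_n$ remains negative, and by (2) so does every $h_i$. Together with (24), this proves ii).

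**iii)** Combine i) and ii), let $\eta\downarrow0$, and use Lemma 2 ii). ∎

**Remark 3.** A constant profile gives at best $\Gamma A$ in (9), because $r<1$ makes $J_r(\theta,1)$ unbounded. In contrast, $\Lambda(\Gamma)\le C_n$. The profile $r=\theta$ used to prove this bound starts with a fast dither, which moves plants with large $|g|$ away from the reference before their ripple grows. It then slows down for plants with small $|g|$. Note that $\Gamma$ is fixed in the limit (12). ∎

**Remark 4.** Suppose instead that $h(0)=(-D_0U,0,\dots,0)$ with fixed $D_0>0$. Subtracting the free response $-D_0Ue^{-c_1t}$ from $h_1$ only shifts the arguments of $\Psi$ and $G$ by $O(U)$, which affects none of the estimates above. Hence, in the limit (12), memoryless control with zero overshoot is possible if $D_0>\Lambda(\Gamma)$ and impossible if $D_0<\Lambda(\Gamma)$. ∎

A memoryless law is limited by the mean separation of the two trajectories, whereas a law with memory can store the peak separation. For a triangle wave these differ by a factor of two, which explains the next result.

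**Theorem 2.** Under Assumptions 1–3 and in the limit (12),
$$2^{-n}A-o(1)\le D_{\mathcal C}/U\le\min\{2^{-n}\Gamma A,\ \Lambda(\Gamma)\}+o(1).$$
In particular, if $\Gamma=1$, then $D_{\mathcal S}/D_{\mathcal C}\to2^n$.

**Proof.** Suppose that controllers in $\mathcal C(L,M)$ guarantee $y\le D<2^{-n}A$ along a sequence. Take $\kappa=1$ in the proof of Theorem 1 i). Estimate (17) holds with $|d^{(n-1)}|$ replaced by its running maximum. Step 1 is thus unchanged, and we again obtain a limit $\bar m\le D$.

Choose $\rho<\rho'<1/2$ with $A\rho^n>D$. Let $\theta^*\in(0,\infty]$ be the first time at which $\bar m$ reaches the negative value $D-A\rho^n$. For $\theta<\theta^*$, (16) and Lemma 1 give $|d^{(n-1)}|\le2\rho'$ on $[0,\theta/\mu]$, far enough along the sequence. Hence
$$\bar m(\theta)\ge(1-2\rho')\theta^n/n!.$$
It follows that $\theta^*=\infty$ and that $\bar m$ is unbounded. This contradicts $\bar m\le D$.

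The upper bound $\Lambda(\Gamma)$ follows from $\mathcal S\subset\mathcal C$. For the other upper bound, fix $\rho\in(1/2,1)$. Take a smooth nondecreasing profile with $r=\rho$ on $[0,T_0]$ and $r=r_\infty$ on $[T_0+1,\infty)$. Let $s_0$ be the first time after $\mu^{-1/2}$ at which $E^{(n-1)}(\varphi)=2$. On $[s_0,(T_0+1)/\mu]$, replace $\zeta V(z_n)$ in (13) by the stored value $V(z_n(s_0))$. For large $M$, this controller belongs to $\mathcal C(L,M)$.

By (14), (20) and (21), the stored value is $2\sigma\kappa\rho+o(1)$. Step 2 of the proof of Theorem 1 ii) then applies with $T>T_0+1$ and $m_\kappa=I^n(1-\kappa^2\tilde r)$. Here $\tilde r=2\rho$ on $[0,T_0+1]$ and $\tilde r=r_\infty$ afterwards. Since $\tilde r\ge2\rho$,
$$y\le-(2\rho-1)\theta^n/n!+\Gamma Ar(\theta)^n+o(1),\qquad0\le\theta\le T.$$
For large fixed $T_0$, the right side is at most $\Gamma A\rho^n+o(1)$. Steps 3 and 4 are unchanged. Letting $\rho\downarrow1/2$ finishes the proof. ∎

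The class $\mathcal S(L,M)$ imposes no oscillatory structure. We now show that optimality does.

**Theorem 3.** Let Assumptions 1–3 hold with $\Gamma=1$. Consider any controllers in $\mathcal S(L,M)$ whose worst-case overshoot is at most $(A+o(1))U$ as $L,M\to\infty$. Then, for either sign of $g$ and all fixed $T,S>0$,
$$\frac\mu T\int_0^{T/\mu}\min_{\phi}\int_0^S\Big|v(s+\xi)-\operatorname{sgn}\cos\Big(\frac{\pi\xi}4+\phi\Big)\Big|\,d\xi\,ds\longrightarrow0.\tag{26}$$
Thus, over a number of periods of order $M^{1/n}$, the input is close on most windows to a square wave of amplitude $M$ and angular frequency $\pi\gamma^2LM/(4a)$.

**Proof.** Every subsequential limit $(r,\bar m)$ in the proof of Theorem 1 i) satisfies (18) and (19) with $D=A$ and $\kappa=1$. By Lemma 2 i), $r=1$. Then (18) and (19) give $\bar m=0$. Consequently, the mean of $|d^{(n-1)}|$ over $[0,T/\mu]$ tends to $1$. By (16) and Lemma 1, $|d^{(n-2)}|\le2+o(1)$ on that interval.

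Consider the maximal subintervals on which $d^{(n-1)}\ne0$. Discard the one containing $T/\mu$, if there is one; its contribution to $\int|d^{(n-1)}|$ is bounded. On each remaining interval, the length $\ell$ and the area $\nu=\int|d^{(n-1)}|$ satisfy
$$\nu\le(1+o(1))\min\{4,\ell^2/4\}\le(1+o(1))\ell.$$
Call an interval *good* if $\nu\ge(1-\eta)\ell$. Since the total area is $(1+o(1))T/\mu$, good intervals cover all but a vanishing fraction of $[0,T/\mu]$. This holds for fixed $\eta>0$, and hence also if $\eta\to0$ slowly enough.

With such a choice of $\eta$, we have $\ell\to4$ and $\nu\to4$ uniformly over good intervals. Because $|d^{(n)}|\le1+o(1)$, the function $|d^{(n-1)}|$ approaches the tent of height $2$ on each of them. Hence $d^{(n)}$ is close in $L^1$ to $\pm1$ on the first half and to $\mp1$ on the second half.

If two good intervals are separated by a gap of length $o(1)$, then $d^{(n-1)}$ has opposite signs on them. Otherwise, $d^{(n-2)}$ would change by $8-o(1)$.

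By Markov's inequality, all but a vanishing fraction of the windows $[s,s+S]$ are covered by good intervals up to a set of measure $o(1)$. On these windows, $d^{(n)}$ is within $o(1)$ in $L^1$ of a shift of $E^{(n)}$. Since $v_\pm=d^{(n)}+o(1)$ and $|v_\pm|\le1$, (26) follows. ∎

Finally, we drop Assumption 3 and show that the obstruction persists in steady state.

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $\bar a=\limsup_{t\to\infty}|\Psi(t,0)|>0$. Fix $H>0$. Suppose that, under a controller in $\mathcal S(L,M)$, each of the plants $g\equiv\pm\gamma$ has a solution, from some initial state, that satisfies
$$|h(t)|\le H,\qquad-D_-\le h_1(t)\le D_+$$
for all large $t$, where $D_\pm\ge0$. Then, as $L,M\to\infty$,
$$D_++D_-\ge(2A-o(1))\frac{\bar a^n}{\gamma^{2n-1}L^nM^{n-1}}.$$

**Proof.** Use (10) with $\bar a$ in place of $a$, and define $m,d$ from the two solutions as before. Suppose that $D_++D_-\le2A\rho^nU$ along a sequence, where $0<\rho<1$, and fix $\rho'\in(\rho,1)$.

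At large times, $|y_\pm|\le2A$ and $|d|\le A\rho^n$. Also $|y_\pm^{(n)}|\le1+O(\epsilon)$, because $|h|\le H$. By (6) and (11), $z_\pm$ is bounded at large times.

Choose a late interval $[s,s+nT/\mu]$ on which $\Psi(t,0)=\sigma\bar a+o(1)$ for a sign $\sigma$. This is possible because $\Psi(\cdot,0)$ is Lipschitz and $\tau/\mu\to0$. As in (17), on this interval
$$\sigma m^{(n)}\ge\epsilon\big(1-|d^{(n-1)}|-o(1)\big).$$
The $n$th difference of $m$ with step $T/\mu$ equals
$$\int_{[0,T/\mu]^n}m^{(n)}(s+\xi_1+\dots+\xi_n)\,d\xi.$$
By (7), applied to the innermost integral, its absolute value is at least $T^n(1-\rho'-o(1))$. It is also at most $2^{n+1}A$, since $|m|\le2A$. This is impossible for large $T$. ∎

## IV. Illustrative Examples

We evaluate the formulas for the plant used in [5],
$$\dot x_1=x_2,\qquad\dot x_2=g(x)u+x_1^2.$$
We take $y_r=\cos(0.4t)$ and $x(0)=(1,0)$. Then $h(0)=0$ and $a=y_r(0)^2-\ddot y_r(0)=1.16$.

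For $g=\pm1$, Theorems 1 and 2 give, in the limit (12),
$$D_{\mathcal S}\sim\frac{2a^2}{L^2M}\approx\frac{2.69}{L^2M},\qquad D_{\mathcal C}\sim\frac{a^2}{2L^2M}\approx\frac{0.67}{L^2M}.$$
The frequency required by Theorem 3 is about $0.68\,LM$.

The coefficient $1.2+0.2\sin x_2$ of [5] lies in the class with $\gamma=1$, $\Gamma=1.4$ and $B=0.2$. For this class, $2\le\Lambda(\Gamma)\le2.8$.

For arbitrary $\Gamma$, take $r=(\theta^2/2)^{1/3}$ in (9). Then
$$J_r=r^3-\tfrac9{20}\kappa^2r^4+2\kappa r^2.$$
If $r^2\le20/9$, then $J_r\le r^3+20/9<5.6$. Otherwise, $J_r$ is decreasing in $\kappa\ge1$, so $J_r\le r^3-\frac9{20}r^4+2r^2<10.6$. Hence, for $n=2$,
$$2\le\Lambda(\Gamma)<10.6\qquad\text{for every }\Gamma\ge1,$$
whereas constant profiles give at least $2\Gamma$.

On bounded sets of errors, the ES law of [5] with frequency $\omega$ has amplitude and gain of order $\sqrt\omega$. Its overshoot bound is a positive constant, set by the design gains, plus an averaging error that tends to zero at an unspecified rate. With $L$ and $M$ of the same order $\sqrt\omega$, condition (12) holds. Under Assumptions 1–3, the law (13) then achieves an overshoot of order $\omega^{1/2-n}$, and no controller satisfying (3) achieves a smaller order.

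## V. Conclusion

For a plant that starts on its reference with outward drift, we found the sharp asymptotic overshoot of memoryless control under an unknown direction, in the limit (12). Square-wave extremum seeking approaches this value. When only the sign is unknown, the square wave is also necessary for optimality, and memory gains a factor of $2^n$.

Three questions remain open: the exact constant with memory for $\Gamma>1$, the optimal overshoot outside the limit (12), and the sharpness of Theorem 4.

## Appendix

**Proof of Lemma 1.** Fix $\rho''\in(\rho,\rho')$. Suppose that, for every $j$, the pointwise bounds with $\rho''$ in place of $\rho'$ fail for $S=j$ and $\eta=1/j$. Translate the offending functions so that the failure occurs at $0$. By (6), their derivatives are uniformly bounded. By the Arzelà–Ascoli theorem, a subsequence converges in $C^{n-1}$ on compact sets to a function on $\mathbb R$ that violates Kolmogorov's theorem. Hence the pointwise bounds hold with $\rho''$ for some $S$ and $\eta$. Decrease $\eta$ so that $\rho''\sqrt{1+\eta}\le\rho'$.

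On each maximal subinterval of $[s_1,s_2]$ where $f^{(n-1)}\ne0$, the function $f^{(n-2)}$ is monotone. Thus $\int|f^{(n-1)}|\le4\rho''^2$ there. For all but at most two of these intervals, $f^{(n-1)}$ vanishes at both ends. If such an interval has length $\ell$, the integral is also at most $(1+\eta)\ell^2/4$. The geometric mean of the two bounds is at most $\rho'\ell$. Summing over the intervals gives (7). ∎

**Proof of Lemma 2. i)** Put $f=1-r$. Since $r^n\ge1-nf$, the hypothesis gives $f\ge(nA)^{-1}I^nf$ almost everywhere. The operator $I^n$ preserves order, so $f\ge(nA)^{-j}I^{nj}f$ for all $j$. The right side tends to zero locally uniformly, and hence $f\ge0$. If $f$ were positive on a set of positive measure, $I^nf$ would be unbounded, because $n\ge2$. This would contradict $I^nf\le A$.

**ii)** The profile $r=1$ gives $J_r(\theta,1)=A$ and $J_r\le\Gamma A$. Together with i), this proves $A\le\Lambda(\Gamma)\le\Gamma A$.

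For $r(\theta)=\theta$, split the negative term of (8) into two halves. Use $\kappa\ge1$ in one half, and maximize the other half plus the ripple term over $\kappa$. This gives
$$J_r\le\frac{\theta^n}{n!}-\frac{\theta^{n+1}}{2(n+1)!}+\frac{(n+1)!\,A^2}2\,\theta^{n-1}.$$
We take $C_n$ to be the maximum of the right side over $\theta\ge0$.

**iii)** Choose $r_0$ with $J_{r_0}\le\Lambda(\Gamma)+\eta/3$ almost everywhere. The expression $J_r$ is convex in $r$, and it is bounded above for the profile $1+\theta$. For small $\beta>0$, the profile
$$r_1=(1-\beta)r_0+\beta(1+\theta)$$
therefore satisfies $r_1\ge\beta$ and $J_{r_1}\le\Lambda(\Gamma)+2\eta/3$ almost everywhere.

Let $r_2=r_1$ on $[0,T)$ and $r_2=r_\infty$ on $[T,\infty)$. For $\theta\ge T$,
$$(I^nr_2)(\theta)\ge\frac{\beta T^{n+1}}{(n+1)!}+\frac{r_\infty(\theta-T)^n}{n!},\qquad\theta^n\le2^{n-1}\big(T^n+(\theta-T)^n\big).$$
Since $r_\infty\ge2^n$, a sufficiently large $T$ gives
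$$J_{r_2}(\theta,\kappa)\le-1-(\theta-T)^n/n!,\qquad\theta\ge T.\tag{A.1}$$

Finally, let $r(\theta)$ be the average of $r_2(\theta+\xi)$ against a smooth probability density supported in $0\le\xi\le\nu$. Then $r$ is smooth and positive, and it equals $r_\infty$ on $[T,\infty)$. As $\nu\to0$, we have $\|r-r_2\|_{L^1}\to0$, so
$$|I^nr-I^nr_2|\le o(1)\,\theta^{n-1}.$$
On $[T,\infty)$, this error is absorbed by (A.1). On $[0,T]$, Jensen's inequality bounds $r(\theta)^n$ by the average of $r_2(\theta+\xi)^n$. The other two terms of $J_{r_2}$ are uniformly continuous on $[0,T+1]\times[1,\Gamma]$. Hence $J_r\le\Lambda(\Gamma)+2\eta/3+o(1)$ on $[0,T]$, and a small $\nu$ proves iii). ∎
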